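# Maximal Semi-uniqueness Conditions for Aggregative Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniqueness theorems for aggregative variational inequalities usually test each player separately, for instance by asking that the player's share of the aggregate decreases. We ask which tests of this kind are best possible. Players are continuous and single-crossing in their own variable. A test has to rule out two solutions with positive aggregate, for every group of at most $n$ players and every exogenous addition to the aggregate. Up to closure, we determine all maximal tests. Each one bounds the slope of the backward reply in terms of the aggregate and the share. For an unlimited number of players, the bounds are exactly the measurable families of maximal dual-feasible functions from bin packing. Decreasing shares is one case among a continuum.

As an application, we characterise the twice continuously differentiable, downward sloping price functions for which every Cournot oligopoly with positive, increasing marginal costs (both in the strict, differentiable sense) and arbitrary capacities has at most one nonzero equilibrium. A positive combination of isoelastic price functions has this property if and only if no integer lies strictly between its smallest and its largest exponent.

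**Keywords** Aggregative variational inequality · Selten–Szidarovszky technique · Share function · Dual-feasible function · Cournot oligopoly

**Mathematics Subject Classification** 90C33 · 91A10

## 1 Introduction

An aggregative variational inequality, as studied by von Mouche and Szidarovszky in [18], is a variational inequality on $\mathbb R^k_+$ whose $i$th component function is $-t_i(x_i,x_1+\dots+x_k)$. The first-order conditions of a sum-aggregative game have this form. The Selten–Szidarovszky technique (SS-technique), which goes back to [13, 14], fixes the aggregate $y$ and solves the $i$th condition for a backward reply $x_i=b_i(y)$. It then looks for fixed points of $\sum_i b_i$.

The article [18] contains three conditions for semi-uniqueness, i.e. for having at most one (nonzero) solution. Each of them bounds the slope of $b_i$:

- by $1/k$, which comes from diagonal dominance [18, Proposition 2.4];
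- by $0$, as in [2] and [18, Proposition 3.7];
- by the share $b_i(y)/y$, as in [8] and [18, Theorems 3.3 and 4.1].

These conditions are practical because they are checked player by player. A player who passes the test can be combined with any others who pass it. We ask what other tests of this kind exist, whether there is a weakest one and, if not, what the maximal ones are.

Theorem 3.2 answers these questions under two conventions. First, players satisfy the single-crossing Assumption LFH′ of [18]. Second, semi-uniqueness has to survive the addition of a constant $z\ge0$ to the aggregate, which is what a player at a capacity constraint contributes. No differentiability is assumed. The classification is up to closure, so it does not distinguish strict from weak inequalities.

The answer comes from bin packing. At a solution the shares add up to at most one, and semi-uniqueness requires the same of the slopes. So a bound $b_i'\le\phi(b_i/y)$ calls for
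$$\sum_i s_i\le 1\ \Rightarrow\ \sum_i\phi(s_i)\le 1 .$$
Such a $\phi$ is known as a dual-feasible function; see [1, 5, 10, 11]. We prove that, for an unlimited number of players, the maximal tests correspond one-to-one to the measurable choices of a maximal dual-feasible function for each $y$, modulo null sets. A similar statement holds for a bounded number of players. The identity gives decreasing shares. The function $3s^2-2s^3$ gives another maximal test, which allows the share of a majority player to increase.

The closest earlier result known to us is due to Cornes and Hartley [3]. They obtain uniqueness from crossing conditions of the decreasing-share type, and show that the requirements on one player can be relaxed only slightly. That concerns the sharpness of one test, whereas we determine all maximal tests. The necessary and sufficient conditions in [6, 9, 19] and [18, Theorem 4.4] concern one given problem and involve a sum over its players. We use their underlying idea that the sum of the slopes has to be compared with one. For atomic splittable congestion games, Harks [7] finds a single largest class of costs with unique equilibria among the classes closed under positive affine transformations. In our setting there is no largest class.

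The new tests are needed for Cournot oligopolies. Known uniqueness theorems for convex costs rest on sufficient conditions on the price function, such as monotone price flexibility [15, 17], biconcavity [4] or demi-concavity [16]; see also [12] for necessary and sufficient conditions within given classes of oligopolies. Some of these results need less smoothness than ours. For the smooth markets with capacities of Sect. 5.1, Theorem 5.1 gives a condition on the price function that is necessary as well as sufficient. We have not found this condition in the literature. It lets the absolute price flexibility fall at a limited rate, and this rate vanishes exactly at the integers. For example, $p(y)=y^{-1}+y^{-2}$ guarantees semi-uniqueness although shares need not decrease, while $p(y)=y^{-3/2}+y^{-5/2}$ does not.

Section 2 fixes the notions. Section 3 contains the classification and Sect. 4 turns it into conditions on partial derivatives. Section 5 deals with Cournot oligopolies. An appendix contains the facts on dual-feasible functions that we need.

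## 2 Classes and Gauges

### 2.1 Setting

Throughout, $n\in\{2,3,\dots\}\cup\{\infty\}$, and $k,m$ denote positive integers. 'Increasing' and 'decreasing' are meant in the weak sense. Let
$$\Delta^+:=\{(x,y)\mid 0\le x\le y,\ y>0\}.$$
A *player* is a continuous function $t:\Delta^+\to\mathbb R$ that satisfies the following assumption from [18].

LFH′. If $t(x_0,y)=0$, then $t(x,y)>0$ for $0\le x<x_0$ and $t(x,y)<0$ for $x_0<x\le y$.

For players $t_1,\dots,t_k$ and $z\ge0$, let $\mathrm{AVI}(t_1,\dots,t_k;z)$ be the variational inequality on $\mathbb R^k_+$ with component functions $-t_i(x_i,z+\sum_jx_j)$. We consider only its *proper solutions*. These are the $\mathbf x\in\mathbb R^k_+$ whose *aggregate* $y=z+\sum_jx_j$ is positive and for which
$$t_i(x_i,y)\le0\ \wedge\ x_it_i(x_i,y)=0\qquad(i=1,\dots,k).\tag{1}$$
For $z=0$ they are the nonzero solutions of [18]. The term $z$ has the same effect as an additional player $t(x,y)=z-x$.

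**Definition 2.1** A set $\mathcal T$ of players is an *$n$-class* if $\mathrm{AVI}(t_1,\dots,t_k;z)$ has at most one proper solution for all $k\le n$, all $t_1,\dots,t_k\in\mathcal T$ (repetitions allowed) and all $z\ge0$. $\diamond$

### 2.2 Backward Replies

Let $\mathcal B$ be the set of continuous functions $b:\mathbb R_{++}\to\mathbb R$ with $0\le b(y)\le y$. We give it the topology of locally uniform convergence, which is separable and metrisable. The *reply* of a player $t$ is
$$b(y):=\min\big(\{x\in[0,y]\mid t(x,y)\le0\}\cup\{y\}\big).$$
Whenever functions $b_1,\dots,b_k$ are given, we write
$$h(y):=y-\sum_{i=1}^k b_i(y).$$

The next lemma is the SS-technique in the form that we need; compare [18, Theorem 3.2].

**Lemma 2.1**

1. A player $t$ with reply $b$ has $t(x,y)>0$ for $x<b(y)$ and $t(x,y)<0$ for $x>b(y)$. Also $b\in\mathcal B$.
2. The pair of conditions $t(x,y)\le0$, $xt(x,y)=0$ holds if and only if $x=b(y)$ and $t(y,y)\le0$.
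3. The proper solutions of $\mathrm{AVI}(t_1,\dots,t_k;z)$ are the vectors $(b_1(y),\dots,b_k(y))$ with $h(y)=z$ and $t_i(y,y)\le0$ for all $i$. The latter inequalities hold automatically if $h(y)>0$. $\diamond$

**Proof** 1. The first inequality holds by definition. Suppose $x>b(y)$ and $t(x,y)\ge0$. As $t(b(y),y)\le0$, there is a zero of $t(\cdot,y)$ in $[b(y),x]$. Wherever it lies, LFH′ is violated.

If $0\le x<b(y)$, then $t(x,y')>0$ and so $b(y')\ge x$ for $y'$ near $y$. Likewise $b(y)<x<y$ gives $b(y')\le x$ for $y'$ near $y$. Together with $0\le b(y')\le y'$, this proves continuity.

2. Suppose the two conditions hold. Then $x\ge b(y)$, and $x>b(y)$ is impossible since it gives $xt(x,y)<0$. By part 1, $t(y,y)\le0$. Conversely, $t(y,y)\le0$ gives $t(b(y),y)\le0$, with equality by continuity if $b(y)>0$.

3. By part 2. If $h(y)>0$, then every $b_i(y)<y$ and part 1 applies. $\square$

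Capacity constraints need no separate treatment. For $K>0$ put
$$t^K(x,y):=\min\{t(x,y),K-x\}.$$
By Lemma 2.1(1), $t^K$ is a player with reply $\min\{b,K\}$. Condition (1) for $t^K$ says that one of the following holds:
$$[x=0\wedge t\le0],\qquad[0<x<K\wedge t=0],\qquad[x=K\wedge t\ge0].$$
So replacing $t_i$ by $t_i^K$ amounts to restricting $x_i$ to $[0,K]$. We put $t^\infty:=t$.

**Definition 2.2** The *envelope* of an $n$-class is the closure in $\mathcal B$ of the set of replies of its players. An envelope is *maximal* if it is not properly contained in the envelope of another $n$-class. $\diamond$

### 2.3 Gauges

**Definition 2.3**

1. A function $\phi:[0,1]\to[0,1]$ is *$n$-feasible* if $\sum_{i=1}^k s_i\le1$ implies $\sum_{i=1}^k\phi(s_i)\le1$ for all $k\le n$. An $\infty$-feasible function is called *dual-feasible*.
2. An *$n$-gauge* is an increasing, right-continuous function $g:[0,1[\,\to[0,1]$ such that, for all $k\le n$,
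$$\sum_{i=1}^k s_i<1\ \Rightarrow\ \sum_{i=1}^k g(s_i)\le1.\tag{2}$$
By convention $g(1):=1$.
3. A dual-feasible function or an $n$-gauge is *maximal* if no other function of the same kind dominates it pointwise.
4. A *field* is a family $g=(g_y)_{y>0}$ of $n$-gauges such that $(y,s)\mapsto g_y(s)$ is a Borel function. It is *maximal* if every $g_y$ is maximal. $\diamond$

For an increasing function $f$, let $f^+(s):=\lim_{u\downarrow s}f(u)$. By Lemma A.2, the maximal $\infty$-gauges are exactly the functions $\phi^+$ with $\phi$ a maximal dual-feasible function, and these are maximal $n$-gauges for every $n$. Examples are
$$s-\lambda s(1-s)(1-2s)\quad(0\le\lambda\le1)\qquad\text{and}\qquad\frac{\lfloor(k+1)s\rfloor}{k}\quad(k=1,2,\dots).\tag{3}$$
The second family comes from [5]. For finite $n$, the constant $1/n$ is a maximal $n$-gauge too.

## 3 SS-Technique; Without Differentiability Assumptions

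### 3.1 Assumptions

Let $\phi=(\phi_y)_{y>0}$ be any family of $n$-feasible functions, and let $D^+$ denote the upper right Dini derivative. For a player $t$ with reply $b$ we consider the following assumptions, of which the second is from [18].

DF($\phi$). For every $y>0$ with $t(y,y)\le0$: $\ D^+b(y)\le0$ or $D^+b(y)<\phi_y(b(y)/y)$.

EC. There exists $\bar x>0$ such that $t(x,y)<0$ whenever $\bar x\le x\le y$.

### 3.2 Semi-uniqueness and Uniqueness

**Theorem 3.1**

1. The players satisfying DF($\phi$) form an $n$-class. With $t$, this class contains every $t^K$.
2. Let $k\le n$ and let $t_1,\dots,t_k$ satisfy DF($\phi$) and EC. Suppose that $z>0$, or that some $i$ has $t_i(y,y)>0$ for all small $y>0$. Then $\mathrm{AVI}(t_1,\dots,t_k;z)$ has exactly one proper solution. $\diamond$

**Proof** 1. Let $k\le n$. Consider a $y$ with $h(y)\ge0$ and $t_i(y,y)\le0$ for all $i$, and put $J=\{i\mid D^+b_i(y)>0\}$. If $J=\emptyset$, then $\sum_iD^+b_i(y)\le0$. Otherwise
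$$\sum_iD^+b_i(y)<\sum_{i\in J}\phi_y(b_i(y)/y)\le1 .$$
In both cases $h(u)>h(y)$ for all $u>y$ close to $y$.

Now suppose $y<y'$ are the aggregates of two proper solutions, so that $h(y)=h(y')=z$. By the above, the maximum of $h$ on $[y,y']$ exceeds $z$. It is therefore attained at an interior point $y''$, and $h(y'')>0$. By Lemma 2.1(3) the above applies to $y''$ as well, which contradicts maximality.

For the second statement suppose $t^K(y,y)\le0$. If $b(y)\ge K$, then the reply $\min\{b,K\}$ is maximal at $y$, so its Dini derivative is at most $0$. If $b(y)<K$, then this reply equals $b$ near $y$. Moreover $t(y,y)\le0$ in this case, since otherwise $y=b(y)<K$ and $t^K(y,y)>0$. So DF($\phi$) for $t$ applies.

2. By EC the replies are bounded, so $h(y)\to\infty$ as $y\to\infty$. Also $h(y)\le z$ for small $y$. Let $y^*$ be the largest solution of $h(y)=z$. For $y>y^*$ we have $h(y)>0$, hence $t_i(y,y)\le0$ for all $i$. By continuity this also holds at $y^*$. Apply Lemma 2.1(3) and part 1. $\square$

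### 3.3 Structure of Envelopes

Call $\mathcal C\subseteq\mathcal B$ *$n$-monotone* if $\max\{h,0\}$ is increasing for all $k\le n$ and all $b_1,\dots,b_k\in\mathcal C$.

**Lemma 3.1**

1. The envelope of an $n$-class is $n$-monotone.
2. Every $n$-monotone set is contained in the envelope of an $n$-class. $\diamond$

**Proof** 1. Monotonicity is preserved under limits, so it suffices to consider replies of players in the class. Suppose $y<y'$ and $\max\{h(y'),0\}<h(y)$, and take $z$ strictly between these two numbers. As $h(u)\le u$, the function $h$ takes the value $z$ in $]0,y[$. It also does so in $]y,y'[$. As $z>0$, Lemma 2.1(3) gives two proper solutions, a contradiction.

2. Let $\mathcal C$ be $n$-monotone and consider the players
$$t(x,y)=b(y)+\varepsilon e^{-y}-x\qquad(b\in\mathcal C,\ \varepsilon>0).$$
As $\varepsilon\downarrow0$, their replies tend to $b$ uniformly. A proper solution for $k\le n$ such players has $x_i=b_i(y)+\varepsilon_ie^{-y}$. Hence its aggregate satisfies
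$$\max\Big\{y-\sum_ib_i(y),\,0\Big\}=z+\Big(\sum_i\varepsilon_i\Big)e^{-y}.$$
The left-hand side is increasing and the right-hand side is strictly decreasing. So these players form an $n$-class. $\square$

**Definition 3.1** For a field $g$, let $\mathcal B_g$ be the set of $b\in\mathcal B$ such that $y-b(y)$ is increasing and
$$b'(y)\le g_y(b(y)/y)\quad\text{for almost all }y>0.\qquad\diamond$$

**Lemma 3.2** For every field $g$ of $n$-gauges, $\mathcal B_g$ is closed and $n$-monotone. $\diamond$

**Proof** We first show that $b\in\mathcal B$ belongs to $\mathcal B_g$ if and only if
$$b(y')-b(y)\le\int_y^{y'}g_u(b(u)/u)\,du\qquad(0<y<y').\tag{4}$$
If $y-b(y)$ is increasing, then Lebesgue's theorem on monotone functions gives $b(y')-b(y)\le\int_y^{y'}b'$. So membership implies (4). Conversely, (4) and $g_u\le1$ make $y-b(y)$ increasing, and differentiating (4) gives the bound on $b'$.

Each $g_u$ is bounded by $1$ and upper semicontinuous on $[0,1]$. By Fatou's lemma, (4) is therefore preserved under limits in $\mathcal B$.

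Finally, let $b_1,\dots,b_k\in\mathcal B_g$ with $k\le n$. Add up the inequalities (4) and use (2). This shows that $h$ is increasing on every interval on which it is positive. As $h$ is continuous, $\max\{h,0\}$ is increasing. $\square$

**Lemma 3.3** Every $n$-monotone set $\mathcal C$ is contained in $\mathcal B_g$ for some maximal field $g$ of $n$-gauges. $\diamond$

**Proof** Let $\mathcal D$ be a countable dense subset of $\mathcal C$. Taking $k=1$ shows that $y-b(y)$ is increasing for $b\in\mathcal D$. So there is a Borel set $Y\subseteq\mathbb R_{++}$ with null complement on which all $b\in\mathcal D$ are differentiable. By $n$-monotonicity, for $y\in Y$, $k\le n$ and $b_1,\dots,b_k\in\mathcal D$,
$$\sum_ib_i(y)<y\ \Rightarrow\ \sum_ib_i'(y)\le1.\tag{5}$$
For $s\in[0,1[$, define $f_y(s):=0$ if $y\notin Y$, and
$$f_y(s):=\sup\big(\{0\}\cup\{b'(y)\mid b\in\mathcal D,\ b(y)\le sy\}\big)\qquad(y\in Y).$$
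As $\mathcal D$ is countable, this is a Borel function of $(y,s)$. Each $f_y$ is increasing. By (5) it takes values in $[0,1]$ and satisfies (2).

By Lemmas A.1 and A.3 there is a maximal field $g$ with $g_y\ge f_y^+\ge f_y$. For $b\in\mathcal D$ and $y\in Y$ we obtain $b'(y)\le g_y(b(y)/y)$. This includes the case $b(y)=y$, because $b'\le1$. Thus $\mathcal D\subseteq\mathcal B_g$, and $\mathcal B_g$ is closed by Lemma 3.2. $\square$

**Lemma 3.4** If $g$ and $\tilde g$ are fields with $\mathcal B_g\subseteq\mathcal B_{\tilde g}$, then $g_y\le\tilde g_y$ for almost all $y$. $\diamond$

**Proof** Fix rationals $0\le q<r<1$ and put $s=(q+r)/2$. Choose $\lambda>1$ with $s/\lambda>q$ and $s+\lambda-1<r$. For $y_0>0$ define
$$b(y):=\min\{sy_0,y\}\quad(y\le y_0),\qquad b(y):=sy_0+\int_{y_0}^{\min\{y,\lambda y_0\}}g_u(q)\,du\quad(y\ge y_0).$$
This function is Lipschitz with $0\le b'\le1$, and $q<b(y)/y<r$ on $[y_0,\lambda y_0]$. Hence $b\in\mathcal B_g$, and so $b\in\mathcal B_{\tilde g}$. It follows that
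$$g_y(q)=b'(y)\le\tilde g_y(r)\quad\text{for almost all }y\in[y_0,\lambda y_0].$$
Countably many such intervals cover $\mathbb R_{++}$, and there are countably many pairs $(q,r)$. So for almost all $y$ we have $g_y(q)\le\tilde g_y(r)$ for all these pairs. Monotonicity and right-continuity give $g_y\le\tilde g_y$. $\square$

### 3.4 Classification

**Theorem 3.2** Let $n\in\{2,3,\dots\}\cup\{\infty\}$, and let $g,\tilde g$ range over the maximal fields of $n$-gauges.

1. The envelope of every $n$-class is contained in some $\mathcal B_g$.
2. $\mathcal B_g\subseteq\mathcal B_{\tilde g}$ if and only if $g_y=\tilde g_y$ for almost all $y$.
3. Every $\mathcal B_g$ is the envelope of an $n$-class.

Thus $g\mapsto\mathcal B_g$ is a bijection from the maximal fields, identified when they agree for almost all $y$, onto the maximal envelopes. For $n=\infty$, each $g_y$ is of the form $\phi_y^+$ with $\phi_y$ a maximal dual-feasible function. $\diamond$

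**Proof** 1. By Lemmas 3.1(1) and 3.3.

2. By Lemma 3.4 and the maximality of the $g_y$. The converse is clear.

3. By Lemmas 3.2 and 3.1(2), $\mathcal B_g$ is contained in an envelope. By part 1, this envelope is contained in some $\mathcal B_{\tilde g}$. By part 2, $\mathcal B_{\tilde g}=\mathcal B_g$.

The bijection follows from parts 1–3, and the last statement from Lemma A.2(2). $\square$

In particular, take an $n$-class with envelope $\mathcal B_g$ and add any player whose reply is outside $\mathcal B_g$. Then some problem with at most $n$ players has two proper solutions. By (3), there is a continuum of maximal envelopes for every $n$, and hence no largest one.

### 3.5 Place of the Known Conditions

Write $\mathcal B_{\rm id}$ for $\mathcal B_g$ with $g_y(s)=s$.

**Proposition 3.1**

1. $\mathcal B_{\rm id}$ is the set of $b\in\mathcal B$ whose share $b(y)/y$ is decreasing.
2. For $n=\infty$, $\mathcal B_{\rm id}$ is the only maximal envelope that is closed under $b\mapsto b/2$.
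3. For $n=\infty$, a function $b\in\mathcal B$ lies in all maximal envelopes if and only if $y-b(y)$ is increasing and
$$b'(y)\le1-\frac{1}{\lfloor y/(y-b(y))\rfloor}\quad\text{for almost all }y\text{ with }b(y)<y.$$
4. A maximal envelope $\mathcal B_g$ is invariant under all changes of unit $b\mapsto b(\lambda\,\cdot)/\lambda$ $(\lambda>0)$ if and only if $g_y$ is the same gauge for almost all $y$. $\diamond$

**Proof** 1 and 2. If $s(y)=b(y)/y$ is decreasing, then $y-b(y)=y(1-s(y))$ is increasing and $b'=s+ys'\le s$ almost everywhere. So $b\in\mathcal B_{\rm id}$.

Next let $\mathcal C$ be $\infty$-monotone and closed under halving. Suppose some $b\in\mathcal C$ has $s(y)<s(y')$ with $y<y'$. Choose a dyadic rational $k/2^m$ with $ks(y)/2^m<1<ks(y')/2^m$. Then $k$ copies of $b/2^m$ give $h(y)>0>h(y')$, a contradiction. So all shares in $\mathcal C$ are decreasing.

The set $\mathcal B_{\rm id}$ is itself $\infty$-monotone and closed under halving, which completes the proof of part 1. Part 2 now follows from Theorem 3.2(2).

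3. Let $s<1$ and $k=\lfloor1/(1-s)\rfloor$. As $k(1-s)\le1$, every maximal dual-feasible $\phi$ satisfies, by (9) in Appendix A,
$$\phi^+(s)\ge\phi(s)=1-\phi(1-s)\ge1-1/k .$$
This proves 'if'. Since $k-1\le(k+1)s<k$, the $k$th gauge of the second family in (3) equals $1-1/k$ at $s$. That family is countable, so 'only if' follows.

4. The change of unit maps $\mathcal B_g$ onto the envelope with field $(g_{\lambda y})_{y>0}$. By Theorem 3.2(2), invariance means that for every $\lambda$ we have $g_{\lambda y}=g_y$ for almost all $y$. Apply Fubini's theorem. $\square$

The players admitted in [18, Theorem 3.3] satisfy LFH′, cross zero at most once, and from above, along each ray $x=\mu y$ with $0<\mu\le1$, and meet one of three side conditions. One of these is $t(y,y)>0$ for small $y$, and another is EC. These players include $z-x$, so by that theorem they form an $\infty$-class. They also include
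$$b(y)/y-\varepsilon\ln y-x/y\qquad(b\in\mathcal B_{\rm id},\ \varepsilon>0).$$
Their envelope therefore contains $\mathcal B_{\rm id}$ and, by maximality, equals it. So that theorem is best possible up to closure. Part 2 explains why one meets it first: it is the only maximal test that allows players to be split.

A player who is decreasing in $y$, as in [18, Proposition 3.7], satisfies DF($\phi$) with $\phi=0$. By part 3, for shares below $1/2$ the bound $b'\le0$ is exactly what all maximal tests have in common.

## 4 SS-Technique; with Differentiability Assumptions

### 4.1 Assumptions

Again $\phi$ is a family of $n$-feasible functions. The first two assumptions below are from [18], and together they imply LFH′.

DIFF. $t$ is continuous and has continuous partial derivatives on $\Delta^+$ (one-sided at the boundary).

LFH. $t(x,y)=0\Rightarrow D_1t(x,y)<0$.

DIR($\phi$). $t(x,y)=0\Rightarrow\big[D_2t(x,y)\le0\ \text{ or }\ (\phi_y(x/y)D_1+D_2)t(x,y)<0\big]$.

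At a zero of $t$ we put
$$\rho:=-D_2t/D_1t .$$
Under LFH, Assumption DIR($\phi$) says that $\rho\le0$ or $\rho<\phi_y(x/y)$. At a zero with $0<x<y$, the implicit function theorem gives $b'(y)=\rho(x,y)$.

### 4.2 Semi-uniqueness

**Theorem 4.1** Assumptions DIFF, LFH and DIR($\phi$) imply DF($\phi$). Hence the players $t^K$, with $t$ satisfying these assumptions and $0<K\le\infty$, form an $n$-class. $\diamond$

**Proof** Let $t(y,y)\le0$ and $x=b(y)$. If $t(x,y)<0$, then $b$ vanishes near $y$. So suppose $t(x,y)=0$. Let $y'>y$ and $x'=b(y')$.

If $x'=0$, then $x'-x\le0$. If $x'>0$, then $t(x',y')\ge0$, and the mean value theorem gives
$$0\le t(x',y')-t(x,y)=D_1t(\xi,y')(x'-x)+D_2t(x,\zeta)(y'-y),$$
with $\xi$ between $x$ and $x'$ and $\zeta$ between $y$ and $y'$. Letting $y'\downarrow y$ and using LFH, we obtain $D^+b(y)\le\max\{0,\rho(x,y)\}$. So DF($\phi$) holds. Apply Theorem 3.1(1). $\square$

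With $\phi_y(s)=s$, Theorem 4.1 contains [18, Theorem 4.1].[^1] With $\phi_y=1/n$ it covers the diagonal dominance condition
$$(D_1+D_2)t<-(n-1)|D_2t|$$
of [18, Proposition 2.4], since this condition implies LFH and DIR($\phi$).

[^1]: Assumption DIR in [18] is imposed only for $x>0$. The proof of Lemma 4.2 there shows that $D_2t\le0$ at zeros with $x=0$.

### 4.3 Sharpness

For a maximal dual-feasible function, a single opponent suffices to show that the bound cannot be raised. For the identity, this is in the spirit of [3].

**Proposition 4.1** Let $\phi$ be a maximal dual-feasible function, used for all $y$. Suppose $t$ satisfies DIFF and LFH and has a zero $(x_0,y_0)$ with $0<x_0<y_0$ and $\rho(x_0,y_0)>\phi^+(x_0/y_0)$. Then there is a player $t_2$ satisfying DIFF, LFH and DIR($\phi$) such that $\mathrm{AVI}(t,t_2;0)$ has at least two proper solutions. $\diamond$

**Proof** Write $\rho_0=\rho(x_0,y_0)$ and choose $v\in\,]x_0/y_0,1[$ with $\phi(v)<\rho_0$. By (9), $\rho_0+\phi(1-v)>1$. So there is $\sigma\ge0$ with $\rho_0+\sigma>1$ such that $\sigma=0$ or $\sigma<\phi(1-v)$.

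Take a positive, continuously differentiable $\beta$ with $\beta(y_0)=y_0-x_0$, $\beta'(y_0)=\sigma$ and $0\le\beta'\le\sigma$. Let $\beta'$ vanish outside a compact neighbourhood of $y_0$ that is so small that $\beta(y)/y>1-v$ on it. As $\phi$ is increasing, $t_2(x,y):=\beta(y)-x$ satisfies the three assumptions.

The function $y-b(y)-\beta(y)$ vanishes at $y_0$, has a negative derivative there, and is negative near $0$. So it has another zero in $]0,y_0[$. At both zeros $b(y)<y$, and hence $(b(y),\beta(y))$ is a proper solution. $\square$

## 5 Application to Cournot Equilibria

### 5.1 Setting

Fix a twice continuously differentiable price function $p:\mathbb R_{++}\to\mathbb R$ with $p'<0$. Where $p>0$, put
$$\eta(y):=-\frac{yp'(y)}{p(y)},\qquad E(y):=-\frac{yp''(y)}{p'(y)} .$$
These are the absolute price flexibility and the curvature.

A *firm* has a capacity $K\in\,]0,\infty]$ and a twice continuously differentiable cost function $c:\mathbb R_+\to\mathbb R$ with $c'>0$ and $c''>0$. A *market* consists of finitely many firms and an outside supply $z\ge0$. Firm $i$ chooses $x_i\in\mathbb R_+$ with $x_i\le K_i$ and earns
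$$x_i\,p\Big(z+\sum_jx_j\Big)-c_i(x_i),$$
where revenue is $0$ if $x_i=0$. A Nash equilibrium is *proper* if its aggregate is positive.

With a firm we associate $t^K$, where
$$t(x,y)=p(y)+xp'(y)-c'(x).$$
By the first-order conditions, each proper equilibrium is a proper solution of the associated variational inequality. Clearly $t$ satisfies DIFF and LFH. At a zero $(x,y)$ of $t$, with $s=x/y$, we have
$$p(y)>0,\qquad s<\frac1{\eta(y)},\qquad\rho=\frac{sE(y)-1}{1+c''(x)/|p'(y)|}.\tag{6}$$

Conversely, let $p(y_0)>0$ and $0<s<\min\{1,1/\eta(y_0)\}$. For $\gamma>0$, the cost function
$$c(x)=\frac a\gamma e^{\gamma(x-sy_0)},\qquad a=p(y_0)(1-s\eta(y_0)),\tag{7}$$
gives $t(sy_0,y_0)=0$, and $\rho(sy_0,y_0)\to sE(y_0)-1$ as $\gamma\downarrow0$.

Finally, define
$$\Phi_n(\eta):=\min_{1\le m\le n}\,(m+1)\max\{1,\eta/m\}.$$

### 5.2 Preparations

**Lemma 5.1**

1. Suppose $E\le\Phi_n(\eta)$ wherever $p>0$. Then the players associated with the firms form an $n$-class.
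2. Suppose $E\le2\max\{1,\eta\}$ wherever $p>0$. Then in every market the proper solutions are exactly the proper equilibria. $\diamond$

**Proof** 1. Put $\phi_y:=0$ if $p(y)\le0$, and otherwise
$$\phi_y(s):=\max\{0,\ E(y)\min\{s,1/\eta(y)\}-1\}.$$
Let $k\le n$ and $\sum_{i=1}^k s_i\le1$, and suppose exactly $m\ge1$ of the numbers $\phi_y(s_i)$ are positive. Then $E>0$ and
$$\sum_i\phi_y(s_i)\le E\min\{1,m/\eta\}-m\le1 .$$
So $\phi_y$ is $n$-feasible. By (6) and $c''>0$, every firm satisfies DIR($\phi$). Apply Theorem 4.1.

2. By (6), $\rho<1$ at every zero of $t$. So $(D_1+D_2)t=(1-\rho)D_1t<0$ there. Let $w$ be the supply of the other firms plus $z$. The marginal profit $x\mapsto t(x,x+w)$ then has at most one zero, and it crosses from above.

Hence an output satisfying the first-order conditions is optimal if $w>0$. If $w=0$, it is optimal among positive outputs. In that case $x>0$ and $t(x,x)\ge0$, so
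$$xp(x)>xc'(x)\ge c(x)-c(0).$$
Thus output $0$ is not better. $\square$

**Lemma 5.2** Suppose $p(y_0)>0$ and $E(y_0)>\Phi_n(\eta(y_0))$. Then there are $m\le n$, a cost function $c$ and a zero $(x_0,y_0)$ of the associated $t$ such that
$$0<mx_0<y_0,\qquad m\rho(x_0,y_0)>1.\tag{8}$$
Moreover, some market with at most $n$ firms and $z>0$ has two equilibria, both with a positive price. $\diamond$

**Proof** For some $m\le n$ we have $E\min\{1,m/\eta\}>m+1$ at $y_0$. Choose $0<s<\min\{1/m,1/\eta\}$ with $m(sE-1)>1$. Then (8) holds for $x_0=sy_0$ and the cost function (7) with small $\gamma$.

Give this firm a capacity $K\in\,]x_0,y_0[$, and let $b$ be the reply of $t^K$. For $w>0$, consider the maximisers of $xp(x+w)-c(x)$ on $[0,K]$.

*Case where there are two maximisers for some $w$.* They are two equilibria of the market with this single firm and $z=w$. The larger one, $x$, satisfies $xp(x+w)\ge c(x)-c(0)>0$. So both prices are positive.

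*Case where the maximiser $X(w)$ is unique for all $w>0$.* By Berge's maximum theorem, $X$ is continuous. Fix $y\ge y_0$. The function $w+X(w)$ is smaller than $y$ for small $w$, because $K<y_0$, and it is at least $y$ at $w=y$. So $w+X(w)=y$ for some $w>0$. The first-order conditions and Lemma 2.1(2) give $X(w)=b(y)$. Thus, for every $y\ge y_0$, the output $b(y)$ is the best reply to $y-b(y)$.

Let $h(y)=y-mb(y)$. By (8), $h(y_0)>0$ and $h'(y_0)<0$. Also $h(y)\ge y-mK$. So there is $y_1>y_0$ with $h(y_1)=h(y_0)=:z$. In the market with $m$ copies of the firm and outside supply $z$, the symmetric profiles with outputs $b(y_0)$ and $b(y_1)$ are both equilibria. As $b(y_1)>b(y_0)>0$, we have $t(b(y_1),y_1)\ge0$, and so $p(y_1)>0$. $\square$

### 5.3 A Sufficient and Necessary Condition

**Theorem 5.1** In the setting of Sect. 5.1, for every $n\in\{2,3,\dots\}\cup\{\infty\}$, the following statements are equivalent.

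(a). $E(y)\le\Phi_n(\eta(y))$ for every $y$ with $p(y)>0$.

(b). Every market with at most $n$ firms has at most one proper equilibrium.

For $n=\infty$ they are also equivalent to each of the following.

(c). Every market with $z=0$ has at most one nonzero equilibrium.

(d). For every market with $z=0$ and infinite capacities, the associated variational inequality has at most one nonzero solution. $\diamond$

**Proof** By Lemma 5.1(1), (a) implies (b), and for $n=\infty$ also (c) and (d). By Lemma 5.2, (b) implies (a). Now let $n=\infty$ and suppose (a) fails at $y_0$.

*Statement (c) fails.* Take the market of Lemma 5.2, and let $\bar y$ be the larger of its two equilibrium aggregates. Replace the outside supply by $l\ge2$ firms with capacity $z/l$ and cost function $\varepsilon e^x$, each producing at capacity. If one of them changes its output, the aggregate stays in $[z/2,\bar y]$. Its marginal profit is therefore at least
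$$p(\bar y)-\frac zl\max_{[z/2,\bar y]}|p'|-\varepsilon e^z .$$
This is positive for large $l$ and small $\varepsilon$. So both profiles are nonzero equilibria of the new market.

*Statement (d) fails.* Take $m$ firms as in (8), with infinite capacity and reply $b$, and put $h(y)=y-mb(y)$. Choose $y_1>y_0$ so close to $y_0$ that $0<h(y_1)<h(y_0)$ and $p(y_1)>0$. For $j=0,1$ let
$$u_j=h(y_j)/l,\qquad a_j=p(y_j)+u_jp'(y_j).$$
For a large integer $l$ we have $0<u_1<u_0$ and $0<a_1<a_0$. So there is a cost function with exponential, strictly increasing derivative that takes the value $a_j$ at $u_j$. Add $l$ firms with this cost function. For $j=0,1$, the profile in which the $m$ firms produce $b(y_j)$ and the $l$ firms produce $u_j$ is a nonzero solution. $\square$

Capacities are used in the proof that (c) implies (a), and we do not claim that they can always be dispensed with. By (d) and Lemma 5.1(2), they can if $E\le2\max\{1,\eta\}$ wherever $p>0$.

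To read condition (a) for $n=\infty$, note that $y\eta'=\eta(1+\eta-E)$. The minimum defining $\Phi_\infty$ is attained at $\max\{1,\lfloor\eta\rfloor\}$ or at $\lceil\eta\rceil$. So (a) becomes
$$-\frac{y\eta'(y)}{\eta(y)}\le\delta(\eta(y)),\qquad
\delta(\eta):=\begin{cases}1-\eta&\text{if }0<\eta\le1,\\[2pt] \min\Big\{\dfrac{\eta-k}{k},\ k+1-\eta\Big\}&\text{if }k\le\eta\le k+1 .\end{cases}$$
The sawtooth function $\delta$ vanishes exactly at the positive integers.

For comparison, (6) and (7) show that every firm satisfies DIR($\phi$) with $\phi_y(s)=s$ if and only if
$$E\le1+\max\{1,\eta\}\quad\text{wherever }p>0 .$$
This covers concave industry revenue ($E\le2$) and increasing $\eta$ ($E\le1+\eta$). It is strictly more demanding than (a) at every non-integer value $\eta>1$.

### 5.4 Sums of Isoelastic Price Functions

**Corollary 5.1** Let $p(y)=\sum_{j=1}^rw_jy^{-\alpha_j}$ with all $w_j,\alpha_j>0$. For $n=\infty$, the statements of Theorem 5.1 hold if and only if no integer lies strictly between $\min_j\alpha_j$ and $\max_j\alpha_j$. $\diamond$

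**Proof** The numbers $\pi_j=w_jy^{-\alpha_j}/p(y)$ are positive and add up to one. We have $\eta=\sum_j\pi_j\alpha_j$ and $y\pi_j'=\pi_j(\eta-\alpha_j)$. Hence
$$-y\eta'=V:=\sum_j\pi_j(\alpha_j-\eta)^2,$$
and (a) says that $V\le\eta\,\delta(\eta)$.

Suppose all $\alpha_j$ lie in $[\nu,\nu+1]$ for an integer $\nu\ge0$. Then $\sum_j\pi_j(\alpha_j-\nu)(\nu+1-\alpha_j)\ge0$, which gives
$$V\le(\eta-\nu)(\nu+1-\eta).$$
This is at most $\eta(\nu+1-\eta)$. For $\nu\ge1$ it is also at most $\eta-\nu\le\eta(\eta-\nu)/\nu$. So (a) holds.

Now suppose $\min_j\alpha_j<k<\max_j\alpha_j$. As $\eta$ tends to $\max_j\alpha_j$ at $0$ and to $\min_j\alpha_j$ at infinity, $\eta(y)=k$ for some $y$. There $V>0=\delta(k)$, so (a) fails. $\square$

For $p(y)=y^{-1}+y^{-2}$ we have $\eta>1$ and $E>1+\eta$ everywhere. So at every aggregate some admissible firm has a strictly increasing share. Nevertheless, no market has two proper equilibria.

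For $p(y)=y^{-3/2}+y^{-5/2}$ we have $\eta>3/2$ and $V\le1/4$, so $E=1+\eta+V/\eta\le2\eta$. By Corollary 5.1 and Lemma 5.1(2), some market without capacity constraints and without outside supply has two nonzero equilibria.

## 6 Conclusions

For continuous, single-crossing players we have determined, up to closure, all maximal player-by-player conditions that guarantee at most one proper solution under arbitrary exogenous additions to the aggregate. With an unlimited number of players they are given by the maximal dual-feasible functions. Decreasing shares is the only one among them that allows players to be split, and the others exploit the fact that players come in whole numbers. The same fact produces the integer thresholds in the exact condition for Cournot oligopolies. We have not treated multi-valued backward replies, or classes that are only required to give semi-uniqueness for $z=0$.

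## Appendix A: Dual-Feasible Functions and Gauges

We use the following known characterisation; see [1, Theorem 2.1] or [10, Theorem A.3]. A function $\phi:[0,1]\to[0,1]$ is a maximal dual-feasible function if and only if
$$\phi(0)=0,\qquad\phi(s)+\phi(u)\le\phi(s+u)\ \ (s+u\le1),\qquad\phi(s)+\phi(1-s)=1.\tag{9}$$
In particular such a $\phi$ is increasing.

The first family in (3) satisfies (9), since there
$$\phi(s+u)-\phi(s)-\phi(u)=6\lambda su(1-s-u).$$
The second family consists of the functions $\phi^+$, where $\phi(s)=s$ if $(k+1)s$ is an integer and $\phi(s)=\lfloor(k+1)s\rfloor/k$ otherwise. These $\phi$ also satisfy (9); see [1, 5].

**Lemma A.1** If $f:[0,1[\,\to[0,1]$ is increasing and satisfies (2), then $f^+$ is an $n$-gauge. If $f_y(s)$ is a Borel function of $(y,s)$, then so is $f_y^+(s)$. $\diamond$

**Proof** The function $f^+$ is increasing and right-continuous. If $\sum_is_i<1$, choose $u_i>s_i$ with $\sum_iu_i<1$. Then $\sum_if^+(s_i)\le\sum_if(u_i)\le1$. Finally, $f_y^+(s)=\lim_{m\to\infty}f_y(s+(1-s)/m)$. $\square$

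**Lemma A.2**

1. If $\phi$ is a maximal dual-feasible function, then $\phi^+$ is a maximal $n$-gauge for every $n$.
2. Every maximal $\infty$-gauge is of this form.
3. For finite $n$, the constant $1/n$ is a maximal $n$-gauge. $\diamond$

**Proof** 1. By Lemma A.1, $\phi^+$ is an $n$-gauge. Let $g\ge\phi^+$ be an $n$-gauge and let $s<u<1$. By (2) and (9),
$$g(s)\le1-g(1-u)\le1-\phi(1-u)=\phi(u).$$
Letting $u\downarrow s$ gives $g\le\phi^+$.

2. Let $g$ be a maximal $\infty$-gauge. Put $f(0)=0$ and $f(s)=\sup_{u<s}g(u)$ for $0<s\le1$. By (2), $f$ is dual-feasible. The supremum of a chain of dual-feasible functions is dual-feasible, so by Zorn's lemma $f\le\phi$ for some maximal one. Then $g=f^+\le\phi^+$, and by part 1 and the maximality of $g$ equality holds.

3. An $n$-gauge $g\ge1/n$ satisfies $g(s)\le1-(n-1)g(0)\le1/n$. $\square$

**Lemma A.3** For every field $f$ of $n$-gauges there is a maximal field $g$ with $g_y\ge f_y$ for all $y$. $\diamond$

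**Proof** Enumerate the rational pairs in $[0,1[\,\times[0,1]$ as $(q_j,v_j)$, $j\ge1$. Put $f^0=f$. For $j\ge1$ let
$$f^j_y:=\max\{f^{j-1}_y,\ v_j\mathbf 1_{[q_j,1[}\}$$
if this function is an $n$-gauge, and $f^j_y:=f^{j-1}_y$ otherwise.

The displayed function is increasing and right-continuous, so it is an $n$-gauge if and only if it satisfies (2) at rational arguments. These are countably many Borel conditions on $y$. Hence every $f^j$ is a field. The increasing limit $\sup_jf^j_y$ satisfies (2). By Lemma A.1, $g_y:=(\sup_jf^j_y)^+$ defines a field, and $g_y\ge f_y$.

Suppose an $n$-gauge $\psi\ge g_y$ has $\psi(s)>g_y(s)$ for some $s$. As $g_y$ is right-continuous, there is a $j$ with $q_j>s$ and
$$g_y(q_j)<v_j<\psi(s)\le\psi(q_j).$$
The function displayed at step $j$ is then dominated by $\psi$, so it is an $n$-gauge. Therefore $g_y(q_j)\ge v_j$, a contradiction. $\square$

## References

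1. Alves, C., Clautiaux, F., Valério de Carvalho, J., Rietz, J.: *Dual-Feasible Functions for Integer Programming and Combinatorial Optimization*. Springer, Cham (2016)
2. Corchón, L.C.: *Theories of Imperfectly Competitive Markets*. Lecture Notes in Economics and Mathematical Systems, vol. 442. Springer, Berlin (1996)
3. Cornes, R., Hartley, R.: The geometry of aggregative games. Economics Discussion Paper EDP-0514, University of Manchester (2005)
4. Ewerhart, C.: Cournot games with biconcave demand. *Games Econ. Behav.* **85**, 37–47 (2014)
5. Fekete, S.P., Schepers, J.: New classes of fast lower bounds for bin packing problems. *Math. Program.* **91**, 11–31 (2001)
6. Gaudet, G., Salant, S.W.: Uniqueness of Cournot equilibrium: new results from old methods. *Rev. Econ. Stud.* **58**(2), 399–404 (1991)
7. Harks, T.: Monotonicity, uniqueness and Frank–Wolfe dynamics in atomic splittable congestion games. arXiv:2607.17684 (2026)
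8. Itaya, J.I., von Mouche, P.H.M.: Equilibrium uniqueness in aggregative games: very practical conditions. *Optim. Lett.* **16**, 2033–2058 (2022)
9. Kolstad, C.D., Mathiesen, L.: Necessary and sufficient conditions for uniqueness of a Cournot equilibrium. *Rev. Econ. Stud.* **54**(4), 681–690 (1987)
10. Köppe, M., Wang, J.: Structure and interpretation of dual-feasible functions. arXiv:1706.04282 (2017)
11. Lueker, G.S.: Bin packing with items uniformly distributed over intervals $[a,b]$. In: *24th Annual Symposium on Foundations of Computer Science*, pp. 289–297. IEEE (1983)
12. Quartieri, F.: Necessary and sufficient conditions for the existence of a unique Cournot equilibrium. Ph.D. thesis, Università di Siena (2008)
13. Selten, R.: *Preispolitik der Mehrproduktunternehmung in der Statischen Theorie*. Springer, Berlin (1970)
14. Szidarovszky, F., Yakowitz, S.: A new proof of the existence and uniqueness of the Cournot equilibrium. *Int. Econ. Rev.* **18**, 787–789 (1977)
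15. von Mouche, P.H.M., Quartieri, F.: On the uniqueness of Cournot equilibrium in case of concave integrated price flexibility. *J. Glob. Optim.* **57**, 707–718 (2013)
16. von Mouche, P.H.M., Quartieri, F.: Cournot equilibrium uniqueness via demi-concavity. *Optimization* **67**(4), 441–455 (2018)
17. von Mouche, P.H.M., Sato, T.: Cournot equilibrium uniqueness: at 0 discontinuous industry revenue and decreasing price flexibility. *Int. Game Theory Rev.* **21**(2), 1940010 (2019)
18. von Mouche, P.H.M., Szidarovszky, F.: Aggregative variational inequalities. *J. Optim. Theory Appl.* **196** (2023)
19. von Mouche, P.H.M., Yamazaki, T.: Sufficient and necessary conditions for equilibrium uniqueness in aggregative games. *J. Nonlinear Convex Anal.* **16**(2), 353–364 (2015)
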